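# The Limits of Reactive Exploration in Gridworlds: What a Blurred Sensor Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

State entropy maximization has been extended to partially observable domains by running a policy that is Markovian over observations and maximizing the entropy of those observations. Previous work bounds the error caused by the change of objective. We study the error caused by the *policy class*. In a maze with a wait action, observed through Gaussian position noise of width $\sigma$, the change of objective costs $O(\log\sigma)$ nats. We prove that the policy class costs $\Theta(\sigma^{2/3})$ in the worst case, uniformly in the maze and the horizon. In every maze, some Markovian policy comes within $O(\sigma^{2/3})$ nats of the fully observed optimum when given $\exp(O(\sigma^{2/3}))$ times as many steps. A serpentine corridor shows that the exponent cannot be improved. Inverting the sensor would only give $O(\sigma^2)$. The better policies sharpen the sensor by waiting for rare observations.

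## 1 Introduction

The Maximum State Entropy problem (MSE, Hazan et al., 2019) asks an agent without rewards to spread its visits as evenly as it can. Zamboni et al. (2024a) brought it to Partially Observable Markov Decision Processes (POMDPs) with a simple recipe: act on the current observation alone, and optimize the Maximum Observation Entropy (MOE) objective. They bound the difference between the two entropies through the observation matrix. They also test the recipe in gridworlds where the position is reported with Gaussian noise that ignores the walls.

The sensor plays two roles in this recipe. It distorts the objective, and it is the only input of the policy. The known bounds concern the first role. To see the second, consider a warehouse robot whose position fix is much coarser than the spacing of the aisles. It has to travel east in one aisle and west in the next, while receiving nearly the same observations in both. This suggests a question:

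> *How much state entropy can a policy attain if it only reacts to a blurred position?*

A first guess comes from deconvolution. A blur of width $\sigma$ damps an alternating pattern by a factor $e^{-\Theta(\sigma^2)}$, which suggests a loss of order $\sigma^2$ nats. The correct order turns out to be $\sigma^{2/3}$. Informally, an agent that moves only on observations of total probability $e^{-L}$ loses $L$ nats by waiting, but its effective blur shrinks to $\sigma/\sqrt L$. The remaining blur is logistic rather than Gaussian, and undoing it costs about $\sigma/\sqrt L$ nats. The two costs balance at $L=\sigma^{2/3}$.

The main difficulty is to make this work in an arbitrary maze. Such a policy is sharp only at a few places, and errors must not accumulate as the maze grows.

**Contributions.**

- In Section 3, we define the *price of blur*, which compares reactive policies with a fully observing agent over all mazes and horizons.
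- In Section 4, we state that the price is $\Theta(\sigma^{2/3})$, prove the lower bound, and derive the consequences for MOE.
- In Section 5, we prove the upper bound. We introduce a condition on the sensor, *steerability*, which suffices for exploration and which Gaussian blur satisfies with a constant far smaller than the norm of its inverse.

## 2 Preliminaries

**Notation.** Logarithms are natural, $H$ is the Shannon entropy, $[N]=\{1,\dots,N\}$, and $\delta_s$ is the point mass at $s$. The letter $C$ denotes an absolute constant that may change between occurrences. The unit vectors of $\mathbb Z^2$ are $e_1,e_2$.

A *maze* is a finite connected subgraph $(\mathcal S,\mathcal E)$ of the lattice $\mathbb Z^2$, with a start cell $s_1=o$. The actions are $\pm e_1$, $\pm e_2$ and *wait*. A move $a$ leads from $s$ to $s+a$ if that edge is in $\mathcal E$, and leaves the agent in place otherwise. At each step the agent receives a fresh observation $x\in\mathcal X=\mathbb Z^2$ with law
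$$\mathbb O(x|s)=\varphi(x-s),\qquad \varphi(z)=\varphi_1(z_1)\varphi_1(z_2),\qquad \varphi_1(k)\propto e^{-k^2/2\sigma^2}.$$
We assume $\sigma\ge3$. A *reactive* policy is a stationary rule $\pi(a|x)$, and $\Pi$ is the set of these policies. This is the policy class of Zamboni et al. (2024a). A policy may be tailored to the maze.

We write $(s,i)$ for the edge from $s$ to $s+e_i$. A *field* $J$ is a real function on the edges of $\mathbb Z^2$ that vanishes outside $\mathcal E$. For $f:\mathcal S\to\mathbb R$, the field $\nabla f$ equals $f(s+e_i)-f(s)$ on $\mathcal E$. The net outflow of $J$ is $\operatorname{div}J$, so that $\langle f,\operatorname{div}J\rangle=-\langle\nabla f,J\rangle$. The Laplacian is $\mathcal Lf=\operatorname{div}\nabla f$. When a function $u$ on cells multiplies or bounds a field, it is evaluated at the base of the edge: $(uJ)(s,i)=u(s)J(s,i)$.

## 3 Problem Formulation

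For a horizon $T$, let $p_T^\pi(s)=\frac1T\sum_{t\in[T]}\Pr(s_t=s)$. The MSE and MOE objectives are
$$H_T(S|\pi)=H(p_T^\pi),\qquad H_T(X|\pi)=H(p_T^\pi*\varphi).$$
The noise is additive and independent of the state, so
$$0\le H_T(X|\pi)-H_T(S|\pi)\le H(\varphi)\le2\log\sigma+C. \tag{1}$$
The second inequality is the information bound of Zamboni et al. (2024a, Theorem 4.2).

Our benchmark is $H_T^*$, the largest state entropy of any policy that sees the true states and remembers its history. Equivalently, the maximum is over all distributions on feasible paths $(s_1,\dots,s_T)$. A slower agent may never reach a large room behind a long corridor, so we measure the loss in both time and entropy.

**Definition 3.1.** The *price of blur* $\Gamma(\sigma)$ is the infimum of the $\gamma\ge0$ such that, for every maze and all horizons with $T\ge e^\gamma T_0$,
$$\sup_{\pi\in\Pi}H_T(S|\pi)\ge H^*_{T_0}-\gamma.$$

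Mazes and horizons are unbounded here, so even the finiteness of $\Gamma(\sigma)$ needs a proof.

## 4 A Sharp Characterization of the Price of Blur

**Theorem 4.1 (Price of Blur).** *For every $\sigma\ge3$,*
$$\tfrac1{120}\,\sigma^{2/3}-C\le\Gamma(\sigma)\le C\sigma^{2/3}.$$

We prove the lower bound here and the upper bound in Section 5. The lower bound rests on the fact that an action probability can vary quickly with the position only where it is very small.

**Lemma 4.2 (Zero-Free Disc).** *Let $f:\mathbb Z\to[0,1]$, and let $q(y)=\sum_k\varphi_1(k-y)f(k)$ for $y\in\mathbb C$. If $L\ge1$ and $q(y_0)\ge e^{-L}$ at an integer $y_0$, then*
$$|q(y)/q(y_0)-1|\le\tfrac12\qquad\text{whenever }|y-y_0|\le\sigma/(10\sqrt L).$$

*Proof.* Let $N$ have law $\Pr(N=k)=\varphi_1(k)f(y_0+k)/q(y_0)\le e^L\varphi_1(k)$. Then
$$q(y_0+\zeta)/q(y_0)=\mathbb E\exp\big(\zeta N/\sigma^2-\zeta^2/2\sigma^2\big).$$
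By Poisson summation, $\sum_k\varphi_1(k-y)\le1$ for real $y$. Completing the square gives $\sum_k\varphi_1(k)e^{tk/\sigma}\le e^{t^2/2}$, and hence $\mathbb Ee^{\sqrt L|N|/\sigma}\le2e^{3L/2}\le e^{3L}$. For $|\zeta|\le\sigma/(10\sqrt L)$, Jensen's inequality with exponent $1/(10L)$ gives $\mathbb Ee^{|\zeta N|/\sigma^2}\le e^{0.3}$. The ratio is therefore within $e^{0.305}-1<\frac12$ of $1$. ∎

**Theorem 4.3 (Serpentine Bound).** *Let $L=\sigma^{2/3}\ge40$ and $T\ge e^L$. There is a maze in which $H^*_{T_0}\ge\log T_0$ for all $T_0\le T$, while every $\pi\in\Pi$ satisfies*
$$H_T(S|\pi)\le\log T-L/60+C.$$

*Proof.* Put $k=\lfloor L/40\rfloor$ and $w=2^k$. For $0\le n<T$, row $n$ is the segment $\{0,\dots,w+1\}\times\{2n\}$. Join rows $n$ and $n+1$ through one cell, at the east end for even $n$ and at the west end for odd $n$. The maze is a path starting at $o=(0,0)$, and walking along it gives $H^*_{T_0}\ge\log T_0$.

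Fix $\pi\in\Pi$, and let $q_\pm(i,y)$ be the probability of action $\pm e_1$ at position $(i,y)$. As a function of $y$, it has the form in Lemma 4.2. Let $U_n$ be the time needed to cross row $n$ if the agent always steps forward from the entry cell of that row. The true crossing time stochastically dominates $U_n$, since deleting the extra steps spent at or behind the entry cell leaves a copy of $U_n$.

*Every group of $k+1$ consecutive rows contains one with $\mathbb EU_n\ge w^2/15$.* Let $y_0$ be the height of the first row of the group. The radius in Lemma 4.2 is $L/10\ge4k$.

Suppose first that $q_\pm(i,y_0)<e^{-L}$ for some sign and some $i\in[w]$. Then $q_\pm(i,y_0+2)<2e^{-L}$, as otherwise the lemma at $y_0+2$ would give a contradiction. One of these two rows is crossed in direction $\pm e_1$. For that row, $\mathbb EU_n\ge e^L/2\ge w^2$.

Suppose now that all $2w$ values $q_\pm(i,y_0)$ are at least $e^{-L}$. Define $V(y)$ as the average, over the nonempty intervals $I\subseteq[w]$, of
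$$\sum_{i\in I}\log\frac{q_-(i,y)}{q_+(i,y)}.$$
In an eastward row, the mean time $t_j$ to pass from column $j$ to column $j+1$ satisfies $t_0=1$ and $t_j\ge1+t_{j-1}\,q_-(j,2n)/q_+(j,2n)$. Thus $\mathbb EU_n\ge\sum_I\prod_{i\in I}q_-(i,2n)/q_+(i,2n)$. A westward row gives the same bound with the ratios inverted. By Jensen's inequality,
$$\mathbb EU_n\ge\tfrac12w^2\exp\big((-1)^nV(2n)\big). \tag{2}$$

By Lemma 4.2, $V$ extends analytically to $|y-y_0|\le4k$, where $|V(y)-V(y_0)|\le2w$. Cauchy's estimate gives $|V^{(k)}|\le2w\,k!/(2k)^k\le2$ on $[y_0,y_0+2k]$. The $k$-th finite difference with step $2$ therefore obeys
$$\Big|2^{-k}\sum_{j=0}^k\binom kj(-1)^jV(y_0+2j)\Big|\le2.$$
Up to sign, this is a weighted average of the exponents in (2). One of those exponents is thus at least $-2$, which proves the claim.

*From slow rows to low entropy.* Consider such a row. If $\mathbb EU_n=\infty$, some forward probability vanishes and $U_n=\infty$. Otherwise, the expected remaining time from any cell of the row is at most $\mathbb EU_n$, so $\mathbb EU_n^2\le2(\mathbb EU_n)^2$. The Paley–Zygmund inequality gives $\Pr(U_n\ge w^2/30)\ge\frac18$.

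Split the rows into consecutive groups. By the strong Markov property, each group takes at least $w^2/30$ steps with probability at least $\frac18$, given the past. The expected number of groups completed within $T$ steps is then at most $8(30T/w^2+1)$. Since $T\ge w^2$, the mean distance from $o$ along the path under $p_T^\pi$ is at most $CkT/w$. A nonnegative integer variable with mean $\mu$ has entropy at most $1+\log(1+\mu)$. Hence
$$H_T(S|\pi)\le\log T-k\log2+\log k+C\le\log T-L/60+C.\qquad∎$$

Taking $T_0=\lceil e^L\rceil$ and $T=\lceil e^\gamma T_0\rceil$ in Definition 3.1 forces $2\gamma\ge L/60-C$. This proves the lower bound of Theorem 4.1, which is trivial when $L<40$.

Together with (1), the two theorems describe what MOE achieves with reactive policies.

**Corollary 4.4 (Reactive MOE).** *In any maze, let $\hat\pi\in\Pi$ be within one nat of $\sup_{\pi\in\Pi}H_T(X|\pi)$. Then $H_T(S|\hat\pi)\ge H^*_{T_0}-C\sigma^{2/3}$ whenever $T\ge e^{C\sigma^{2/3}}T_0$. Moreover, for every $T$,*
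$$H_T(S|\hat\pi)\ge\log\min\{|\mathcal S|,T\}-C\sigma^{2/3}.$$
*Conversely, in the maze of Theorem 4.3, an open-loop policy exceeds the observation entropy of every reactive policy by at least $\sigma^{2/3}/60-2\log\sigma-C$.*

*Proof.* The first claim follows from Theorem 4.1 and (1). A depth-first tour visits each cell at most five times, so $H^*_{T_0}\ge\log(T_0/5)$ for $T_0\le|\mathcal S|$. The second claim follows by taking $T_0=\min\{|\mathcal S|,\lfloor Te^{-C\sigma^{2/3}}\rfloor\}$, and it is trivial if this number is zero. For the last claim, apply (1) to the walk along the corridor and to the bound of Theorem 4.3. ∎

In the worst case, then, the policy class costs much more than the surrogate objective. The sufficiency of Markovian policies in MDPs does not carry over to MOE, even though that objective is fully observed.

## 5 Towards Optimal Reactive Policies

We build policies from two ingredients. A *gate* $g:\mathcal X\to[0,1]$ says how willing the agent is to move after each observation. A *tilt* $\xi:\mathcal X\times[2]\to[-1,1]$, supported on a finite set $\mathcal B\subseteq\mathcal X$ of *beacons*, biases the direction. The policy is
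$$\pi(e_i|x)=\tfrac16g(x)\big(1+\xi(x,i)\big),\qquad\pi(-e_i|x)=\tfrac16g(x), \tag{3}$$
and it waits with the remaining probability. Define
$$m(s)=\sum_x\mathbb O(x|s)g(x),\qquad\psi_x(s)=\frac{\mathbb O(x|s)g(x)}{m(s)},\qquad(\Psi\xi)(s,i)=\sum_{x\in\mathcal B}\psi_x(s)\xi(x,i)\ \text{ on }\mathcal E.$$
From $s$, the agent crosses an open edge in direction $e_i$ with probability $m(s)(1+\Psi\xi(s,i))/6$, and in direction $-e_i$ with probability $m(s)/6$. Note that $\|\Psi\xi\|_\infty\le\|\xi\|_\infty$.

Call $u:\mathcal S\to(0,\infty)$ *$\varepsilon$-flat* if $|\nabla\log u|\le\varepsilon$.

**Definition 5.1.** Let $\Lambda\ge2$. The sensor is *$\Lambda$-steerable* on a maze if there are a gate and a set of beacons such that $m\ge1/\Lambda$ on $\mathcal S$ and
$$\|u\nabla f\|_1\le\Lambda\big(\|\Psi^\top(u\nabla f)\|_1+\|u\mathcal Lf\|_1\big) \tag{4}$$
for every $f:\mathcal S\to\mathbb R$ and every $\frac1\Lambda$-flat $u$.

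The beacons thus have to detect only the gradients of nearly harmonic functions, which form a small family.

### From steering to entropy

We will control the discounted occupancy, which bounds $p_T^\pi$ only from above. We therefore need a target whose entropy survives bounded reweighting. The proof of the following lemma is in Appendix A.

**Lemma 5.2 (Robust Target).** *For every maze and every $T_0$, there are a distribution $\nu$ on $\mathcal S$ and a field $J_0$ with $\operatorname{div}J_0=\delta_o-\nu$ and $|J_0|\le60T_0\nu$, such that every distribution $p\le3\nu$ has $H(p)\ge H^*_{T_0}-14$.*

**Proposition 5.3 (Steerability Suffices).** *If the sensor is $\Lambda$-steerable on a maze and $T\ge C\Lambda^7T_0$, then some $\pi\in\Pi$ has $H_T(S|\pi)\ge H^*_{T_0}-C\log\Lambda$.*

*Proof.* Let $\lambda=1-1/T$, and let $P^\pi$ be the transition matrix of policy (3). The discounted occupancy $d=\frac1T\sum_{t\ge1}\lambda^{t-1}\Pr(s_t=\cdot)$ is the unique solution of $d=\delta_o/T+\lambda dP^\pi$. This equation is equivalent to
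$$\operatorname{div}(u\Psi\xi-\nabla u)=\delta_o-d,\qquad u=\tfrac{T-1}6\,md. \tag{5}$$
Since $\lambda^{T-1}\ge1/e$, we have $p_T^\pi\le3d$.

*Step 1: a family of smooth targets.* Put $\eta=1/(4\Lambda)$, $\varepsilon=\eta^2$, and $N=\sum_{z\in\mathbb Z^2}e^{-\varepsilon\|z\|_1}\le9/\varepsilon^2$. Let $\operatorname{dist}$ be the graph distance in the maze, which is at least the $\ell_1$ distance. For $\chi\in[1-\eta,1+\eta]^{\mathcal S}$, define the stochastic matrix
$$K_\chi(s,s')=\frac{e^{-\varepsilon\operatorname{dist}(s,s')}\chi(s')}{Z_\chi(s)\,m(s')}.$$
Its normalizer satisfies $1-\eta\le Z_\chi\le2\Lambda N$. Take $\nu$ and $J_0$ from Lemma 5.2, and set
$$d_\chi=\nu K_\chi,\qquad v_\chi(s')=\frac{T-1}6\sum_s\frac{\nu(s)e^{-\varepsilon\operatorname{dist}(s,s')}}{Z_\chi(s)}.$$
Then $v_\chi$ is $\varepsilon$-flat and $\frac{T-1}6md_\chi=\chi v_\chi$.

Form $J_\chi$ by adding to $J_0$, for each pair $s,s'$, a flow of size $\nu(s)K_\chi(s,s')$ along a fixed shortest path from $s$ to $s'$. Then $\operatorname{div}J_\chi=\delta_o-d_\chi$. If this path passes through $y$, then $\operatorname{dist}(s,s')=\operatorname{dist}(s,y)+\operatorname{dist}(y,s')$. Summing over $s$ and $s'$, the added flow on an edge based at $y$ is at most $12\Lambda Nv_\chi(y)/(T-1)$. The term $s=y$ of $v_\chi(y)$ shows that $\nu(y)$ obeys the same bound. Our assumption on $T$ now gives
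$$|J_\chi|\le\frac{732\,\Lambda NT_0}{T-1}\,v_\chi\le\varepsilon v_\chi.$$

*Step 2: one target is attained.* Let $\mathcal K$ be the cube of pairs $(\chi,\xi)$ with $\|\chi-1\|_\infty\le\eta$ and $\|\xi\|_\infty\le\eta$. Given such a pair, write $v=v_\chi$ and
$$F=J_\chi+\nabla v-(\chi-1)v\Psi\xi,\qquad\text{so that}\qquad|F|\le(3\varepsilon+\eta^2)v=\tfrac\eta\Lambda v.$$
Map $(\chi,\xi)$ to the set of $(\chi',\xi')\in\mathcal K$ that satisfy
$$\operatorname{div}\big(v\Psi\xi'-\nabla((\chi'-1)v)\big)=\operatorname{div}F. \tag{6}$$

This set is nonempty. Indeed, the left side of (6) ranges over a compact convex set whose support function at $f$ is
$$\eta\big(\|\Psi^\top(v\nabla f)\|_1+\|v\mathcal Lf\|_1\big)\ge\tfrac\eta\Lambda\|v\nabla f\|_1\ge\langle f,\operatorname{div}F\rangle,$$
where we used (4). So no hyperplane separates $\operatorname{div}F$ from it.

The map has convex values and a closed graph, so it has a fixed point by Kakutani's theorem. At a fixed point, (6) reads $\operatorname{div}(\chi v\Psi\xi-\nabla(\chi v))=\delta_o-d_\chi$. By (5), the policy with tilt $\xi$ has discounted occupancy exactly $d_\chi$.

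*Step 3: entropy.* Let $(Y,Y')$ have joint law $\nu(s)K_\chi(s,s')\,p_T^\pi(s')/d_\chi(s')$, which is at most $3\nu(s)K_\chi(s,s')$. Then $Y'\sim p_T^\pi$. The law of $Y$ is at most $3\nu$, so $H(Y)\ge H^*_{T_0}-14$.

Since $K_\chi\le2\Lambda e^{-\varepsilon\operatorname{dist}}$, the mean of $e^{\varepsilon\operatorname{dist}/2}$ under any row of $K_\chi$ is at most $72\Lambda/\varepsilon^2$. By Jensen's inequality, the mean of $\varepsilon\operatorname{dist}$ under any row is at most $C\log\Lambda$. The domination above then gives $\varepsilon\,\mathbb E\|Y-Y'\|_1\le C\log\Lambda$. By Gibbs' inequality,
$$H(Y)-H(Y')\le H(Y-Y')\le\log N+\varepsilon\,\mathbb E\|Y-Y'\|_1\le C\log\Lambda.\qquad∎$$

The proof does not use the Gaussian form of the sensor. For example, suppose a finite observation matrix satisfies $\|\sum_sh(s)\mathbb O(\cdot|s)\|_1\ge\alpha\|h\|_1$ for all $h$. It is then $(2/\alpha)$-steerable with $g\equiv1$, so it costs $O(\log(2/\alpha))$. For Gaussian blur on a large open square, $\alpha=e^{-\Theta(\sigma^2)}$. A nonconstant gate does much better.

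### Sharpening the Gaussian sensor

Let $D=\lceil\sigma^{4/3}\rceil$ and $W=\sigma^2/D$, so that $1\le\frac12\sigma^{2/3}\le W\le\sigma^{2/3}$. If the gate is open only at points spaced $D$ apart, each share $\psi_x$ has logistic edges of width $W$. The next lemma, proved in Appendix A, says that a family of such local patterns resolves single cells at cost $e^{O(W)}$.

**Lemma 5.4 (Beacon Patterns).** *There are an integer $r\le CW^2$, a number $\kappa\in[e^{-CW},1]$, and finitely many pairs $g_j,\theta_j:\mathbb Z^2\to[0,1]$, supported in $\square=\{-r,\dots,r\}^2$ and with $g_j(0)\ge e^{-CW}$, such that the following hold.*

*(a) For uniformly random $j$ and every finitely supported $h:\mathbb Z^2\to\mathbb R$,*
$$\mathbb E_j\sum_x\Big|\sum_z\theta_j(z)h(x+z)\Big|\ge2^9|\square|\,\kappa\,\|h\|_1.$$

*(b) There is $\rho:\mathbb Z^2\to[0,\infty)$ with $\|\rho\|_1\le\kappa/4$ such that every gate equal to $g_j(\cdot-x)$ on $x+\square$ has $|\psi_x(x+z)-\theta_j(z)|\le\rho(z)$ for all $z\in\mathbb Z^2$.*

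Part (a) uses all patterns at all locations, while a gate has room for only one pattern in each region. We show that a random sample is enough to detect harmonic gradients. The sampling estimate adapts the $\ell_1$ embedding arguments of Talagrand (1990) and Cohen and Peng (2015).

**Theorem 5.5 (Gaussian Blur is Steerable).** *On every maze, the Gaussian sensor is $e^{CW}$-steerable.*

*Proof.* *Step 1: a random gate.* Partition $\mathbb Z^2$ into square tiles of side $a=2r+1$. Each tile $\tau$ independently draws a fair bit, a uniform point $x_\tau\in\tau$, and a uniform index $j_\tau$. Accept $\tau$ if its bit is $1$ and the bits of its eight neighbors are $0$. The boxes $x_\tau+\square$ of accepted tiles are disjoint. Set $g=g_{j_\tau}(\cdot-x_\tau)$ on these boxes and $g=1$ elsewhere. The beacons are the centers of the boxes that meet $\mathcal S$.

Every cell is within $\ell_\infty$ distance $r$ of a point where $g\ge e^{-CW}$. Since $\sigma^2\ge W^3$, this gives $m\ge e^{-CW}\varphi(0)e^{-r^2/\sigma^2}\ge e^{-CW}$.

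Let $\theta_\tau=\theta_{j_\tau}(\cdot-x_\tau)$ for accepted tiles and $\theta_\tau=0$ for the others. Put $Y_\tau(J)=\sum_{i\in[2]}|\langle\theta_\tau,J(\cdot,i)\rangle|$. Disjointness gives $\sum_\tau Y_\tau(J)\le\|J\|_1$, and Lemma 5.4 gives
$$\sum_\tau\mathbb EY_\tau(J)\ge\kappa\|J\|_1,\qquad\|\Psi^\top J\|_1\ge\sum_\tau Y_\tau(J)-\tfrac\kappa4\|J\|_1. \tag{7}$$

Group the tiles into square blocks $Q$ of side $\ell\ge10a$. Let $Q^+$ be the concentric square of side $3\ell$, and let $\mathcal E_Q$ be the set of maze edges with both ends in $Q^+$. Define
$$\operatorname{dev}_Q(J)=\Big|\sum_{\tau\subseteq Q}\big(Y_\tau(J)-\mathbb EY_\tau(J)\big)\Big|.$$
This quantity is $2$-Lipschitz in $\ell_1$. It depends only on the *central* edges, those based within $\ell_\infty$ distance $r$ of $Q$.

*Step 2: harmonic gradients.* Call the outermost layer of $Q^+$ its *ring*, and call the other maze cells of $Q^+$ *inner*. Let $\mathcal H_Q\subseteq\mathbb R^{\mathcal E_Q}$ consist of the gradients of functions with $\mathcal Lf=0$ at all inner cells. By the maximum principle, such a gradient is determined by the values on the ring. Hence $\dim\mathcal H_Q\le12\ell$.

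A gradient on $\mathcal E_Q$, viewed as a flow, has no directed cycle. It therefore decomposes without cancellation into flows along simple paths from its sources to its sinks. This has two consequences.

First, the paths of any $J\in\mathcal H_Q$ start and end on the ring. Those through a central edge have length at least $\ell$, so
$$|J(e)|\le\|J\|_1/\ell\qquad\text{for }J\in\mathcal H_Q\text{ and central }e. \tag{8}$$

Second, given any $f$, let $f'$ agree with $f$ on the ring and be harmonic at the inner cells. No path of $\nabla(f-f')$ joins the ring to itself, because $f-f'$ increases strictly along each path. The total weight of the paths is thus at most $\sum_{\rm inner}|\mathcal Lf|$. Since $|\mathcal E_Q|\le18\ell^2$,
$$\|\nabla f-\nabla f'\|_{\ell_1(\mathcal E_Q)}\le18\ell^2\sum_{s\text{ inner}}|\mathcal Lf(s)|. \tag{9}$$

*Step 3: sampling.* Discard the edges on which all of $\mathcal H_Q$ vanishes. By Lewis's theorem (Lewis, 1978; Cohen and Peng, 2015, Definition 2.2 and Corollary 3.4), there are weights $w_e>0$ with $\sum_ew_e=\dim\mathcal H_Q$ such that, for the inner product $\langle J,J'\rangle_w=\sum_eJ(e)J'(e)/w_e$ on $\mathcal H_Q$, the functional $J\mapsto J(e)$ has norm $w_e$.

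Cauchy–Schwarz gives $\|J\|_1\le\sqrt{12\ell}\,\|J\|_w$. With (8), this shows that $w_e\le\sqrt{12/\ell}$ for central $e$. Let $B_e\in\mathcal H_Q$ be the unit vector representing $J\mapsto J(e)/w_e$. Taking inner products shows that $J=\sum_eJ(e)B_e$ for all $J\in\mathcal H_Q$. So the unit $\ell_1$ ball $\mathcal U$ of $\mathcal H_Q$ lies in the convex hull of the vectors $\pm B_e$. These vectors satisfy
$$\sum_{e'\text{ central}}B_e(e')^2\le\sqrt{12/\ell}.$$

Split the tiles of $Q$ into nine classes by their indices modulo $3$. Within a class, the $\theta_\tau$ are independent. Let $\epsilon_\tau$ be independent random signs. For each class and each $i$, symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give
$$\mathbb E\sup_{J\in\mathcal U}\Big|\sum_\tau\big(|\langle\theta_\tau,J(\cdot,i)\rangle|-\mathbb E|\langle\theta_\tau,J(\cdot,i)\rangle|\big)\Big|\le4\,\mathbb E\sup_{J\in\mathcal U}\Big|\sum_\tau\epsilon_\tau\langle\theta_\tau,J(\cdot,i)\rangle\Big|.$$
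The last supremum is at most the maximum over the vectors $B_e$, of which there are at most $18\ell^2$. The $\theta_\tau$ have disjoint supports of at most $a^2$ cells. Given the $\theta_\tau$, each of these signed sums therefore has variance at most $a^2\sqrt{12/\ell}$. The sub-Gaussian maximal inequality yields
$$\mathbb E\sup_{J\in\mathcal U}\operatorname{dev}_Q(J)\le Ca\,\ell^{-1/4}\sqrt{\log\ell}.$$

Choose $\ell\le e^{CW}$, a multiple of $a$, so that the right side is at most $\kappa/2500$. Call $Q$ *bad* if the supremum exceeds $\kappa/100$. This has probability at most $1/25$, and it is independent of the joint outcome for all blocks other than $Q$ and its eight neighbors. Only finitely many blocks have $\mathcal E_Q\ne\emptyset$. The Lovász local lemma (Alon and Spencer, 2016) states that finitely many events of probability at most $p$ and dependency degree at most $k$ can all be avoided if $ep(k+1)\le1$. We can therefore fix a gate with no bad block.

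*Step 4: general functions.* Let $u$ be $\frac1\Lambda$-flat and $J=u\nabla f$. On each component of the graph $(\mathcal S\cap Q^+,\mathcal E_Q)$, let $\bar u$ be the minimum of $u$. Then $0\le u-\bar u\le9\ell^2u/\Lambda$, and $\bar u\nabla f=\nabla(\bar uf)$ on $\mathcal E_Q$. By (9), the restriction of $J$ to $\mathcal E_Q$ is within $\ell_1$ distance
$$b_Q=\frac{9\ell^2}\Lambda\|J\|_{\ell_1(\mathcal E_Q)}+18\ell^2\|u\mathcal Lf\|_{\ell_1(Q^+)}$$
of $\mathcal H_Q$. Hence $\operatorname{dev}_Q(J)\le\frac\kappa{100}\|J\|_{\ell_1(\mathcal E_Q)}+3b_Q$. Every cell and edge lies in at most nine squares $Q^+$. Summing over blocks and using (7),
$$\|\Psi^\top J\|_1\ge\Big(\kappa-\frac\kappa4-\frac{9\kappa}{100}-\frac{243\ell^2}\Lambda\Big)\|J\|_1-486\,\ell^2\|u\mathcal Lf\|_1.$$
This gives (4) for every $\Lambda\ge2430\,\ell^2/\kappa$, so $\Lambda=e^{CW}$ suffices. ∎

Proposition 5.3 and Theorem 5.5 give $\Gamma(\sigma)\le C\sigma^{2/3}$, which completes the proof of Theorem 4.1.

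**Slippery Moves.** The theorem also holds if each move is replaced, with probability $\bar p\le\frac12$, by a uniformly random different move, while waiting remains exact. Slipping only shrinks the set of behaviors, so it cannot increase $H^*_T$ or the reactive optimum. Our policies give each direction at least $\frac16\ge\bar p/3$ of the total probability of moving, so they can still be implemented. In the serpentine, always pushing forward visits each cell at most three times in expectation, so $H^*_{T_0}\ge\log(T_0/3)$.

## 6 Related Work

**State Entropy Maximization.** The objective is due to Hazan et al. (2019). Mutti et al. (2022) show that its single-trajectory version needs memory even in MDPs. We use the expected occupancy, for which the loss comes from the sensor. The closest work is Zamboni et al. (2024a), from which we take the policy class, the objectives, and the blurred gridworld. Their bounds compare two entropies under the same policy, and they do not address how large either can be made. Zamboni et al. (2024b) use beliefs in place of raw observations.

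**POMDPs.** Memoryless policies can be very poor in general POMDPs (Littman, 1994; Singh et al., 1994). Kutay et al. (2026) give information-theoretic lower bounds for finite-memory controllers with discounted rewards. Positive results for revealing or observable POMDPs (Liu et al., 2022; Golowich et al., 2022) allow memory and depend on the conditioning of the sensor, which here is $e^{\Theta(\sigma^2)}$. The idea that an agent with little memory should act only on rare, informative observations goes back to Hellman and Cover (1970), in hypothesis testing.

**Biased Random Walks.** Azar et al. (1996) introduced walks that a controller may steer with a small probability. Haslegrave et al. (2022) and Bukh and Dubroff (2026) study their cover times. That controller knows the current vertex and can choose its bias separately at each one. Ours is confined to the range of $\Psi$, and we know of no earlier sharp bound under such a constraint. A similar balance between decay and analyticity produces the exponent $1/3$ in mean-based trace reconstruction (De et al., 2017; Nazarov and Peres, 2017).

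## 7 Conclusions

We determined the worst-case price of exploring a maze by reacting to a blurred position. It is $\Theta(\sigma^{2/3})$, independently of the size of the maze and of the horizon. It is much larger than the $O(\log\sigma)$ error of the MOE objective, and much smaller than the $\sigma^2$ suggested by the conditioning of the sensor.

The upper bound is an existence result, and it does not show that policy gradient finds such a policy. It uses the wait action, which the lower bound does not need, and it uses planarity through the bound $\dim\mathcal H_Q\le12\ell$. The exponent concerns the Euclidean Gaussian, whereas the experiments of Zamboni et al. (2024a) use four actions and a Gaussian profile in the Manhattan distance. The sharp price for other noise profiles, in higher dimensions, and without waiting remains open.

## A Missing Proofs

### A.1 Proof of Lemma 5.2

Let $\mathbf P$ be an optimal distribution on paths $\omega=(s_1,\dots,s_{T_0})$, and let $p^*$ be its occupancy. For $\omega$ in its support, put $y(\omega,t)=-\log p^*(s_t)-H^*_{T_0}$. The derivative of the entropy in the direction $\delta_\omega-\mathbf P$ vanishes, so $y(\omega,\cdot)$ has time average zero. Its positive and negative parts thus have the same time average, which we call $z(\omega)$.

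We claim that each such $\omega$ admits an integer $k\ge0$ and a set $I(\omega)\subseteq[T_0]$ with
$$z(\omega)\le2^{k+2},\qquad|I(\omega)|\ge\tfrac124^{-k}T_0,\qquad y(\omega,t)\ge2^k-9\ \text{ for }t\in I(\omega).$$
If $z\le4$, take $k=0$ and $I=\{t:y\ge-8\}$, and use Markov's inequality. Otherwise choose $k_0\ge1$ with $2^{k_0+1}<z\le2^{k_0+2}$. For some $k\ge k_0$, the set $I=\{t:y\ge2^k\}$ has at least $4^{-k}T_0$ elements. If not, we would have
$$z\le2^{k_0}+\sum_{k\ge k_0}2^{k+1}4^{-k}\le2^{k_0+1},$$
a contradiction. This proves the claim.

Assign one such $k$ to each path. Some value $k$ is assigned to a set $\Omega$ of paths with $\mathbf P(\Omega)\ge2^{-k-1}$. Draw $\omega\sim\mathbf P(\cdot|\Omega)$. Then draw $t$ uniformly from $I(\omega)$ with probability $\frac{29}{30}$, and uniformly from $[T_0]$ otherwise. Let $\nu$ be the law of $s_t$, so that $\nu\le4\cdot8^kp^*$.

Let $J_0$ be the expected signed number of crossings of each edge by $(s_1,\dots,s_t)$. Then $\operatorname{div}J_0=\delta_o-\nu$. Every crossing of $(s,i)$ starts or ends at $s$, and $\omega$ visits $s$ at most $30T_0\nu(s)$ times in expectation. Hence $|J_0|\le60T_0\nu$.

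Finally, let $p\le3\nu$, and reweight the law of $(\omega,t)$ by $p(s_t)/\nu(s_t)$, so that $s_t\sim p$. The event $t\notin I(\omega)$ now has probability at most $\frac1{10}$, and it contributes at least $-2^{k+2}/10$ to $\mathbb Ey$. Thus $\mathbb Ey\ge0.9\cdot2^k-9-0.4\cdot2^k=2^{k-1}-9$. It follows that
$$H(p)=H^*_{T_0}+\mathbb Ey-\sum_sp(s)\log\frac{p(s)}{p^*(s)}\ge H^*_{T_0}+2^{k-1}-9-\log(12\cdot8^k)\ge H^*_{T_0}-14.\qquad∎$$

### A.2 Proof of Lemma 5.4

We use $D\le8W^2$ and $W^3\le\sigma^2\le8W^3$. Set $M=\lceil16W^2\rceil$ and $t_n=\cosh((n+\frac14)/W)$ for $n\in\mathbb Z$. The numbers $t_n$ are distinct.

*A rational peak.* For $i\ne j$,
$$\Big|\frac{t_i+t_j}{t_i-t_j}\Big|=\coth\frac{2|i-j|}{4W}\,\coth\frac{|2i+2j+1|}{4W}.$$
For fixed $j$, each positive integer occurs at most twice as a numerator on the right. Since $\int_0^\infty\log\coth x\,dx=\pi^2/8$,
$$\prod_{i\ne j}\Big|\frac{t_i+t_j}{t_i-t_j}\Big|\le\prod_{k\ge1}\coth^2\frac k{4W}\le e^{\pi^2W}=:\beta. \tag{10}$$

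Define
$$\Phi(t)=\frac{2t_0}{t+t_0}\prod_{0<|i|\le M}\frac{t-t_i}{t+t_i}\cdot\frac{t_0+t_i}{t_0-t_i}.$$
Then $\Phi(t_0)=1$, and $\Phi(t_n)=0$ for $0<|n|\le M$. For $|n|>M$, (10) gives $|\Phi(t_n)|\le2t_0\beta/t_n\le6\beta e^{-|n|/W}$. Hence
$$\sum_{n\ne0}|\Phi(t_n)|\le12\beta We^{-M/W}\le\tfrac1{10}. \tag{11}$$
The function $\Phi$ vanishes at infinity and has simple poles at the points $-t_j$ with $|j|\le M$. By (10), the residue at $-t_j$ is at most $4\beta^2t_j$ in absolute value. Therefore
$$\Phi(t)=\sum_{|j|\le M}c_j\frac{t_j}{t_j+t},\qquad|c_j|\le4\beta^2. \tag{12}$$

*The patterns.* For $|j|\le M$, let $\bar g_j:\mathbb Z\to[0,\infty)$ vanish except at
$$\bar g_j(0)=t_je^{-D^2/2\sigma^2},\qquad\bar g_j(\pm D)=\tfrac12e^{\pm1/(4W)}.$$
Since $D/\sigma^2=1/W$,
$$\sum_k\bar g_j(k)\varphi_1(k-n)=\varphi_1(n)\,e^{-D^2/2\sigma^2}(t_j+t_n).$$
For $j=(j_1,j_2)\in\{-M,\dots,M\}^2$, put $g_j(z)=\bar g_{j_1}(z_1)\bar g_{j_2}(z_2)/t_M^2$. Then $0\le g_j\le1$ and $g_j(0)\ge e^{-CW}$. If $g_j$ were the whole gate, the share $\psi_0(z)$ would be
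$$\tilde\theta_j(z)=\frac{t_{j_1}}{t_{j_1}+t_{z_1}}\cdot\frac{t_{j_2}}{t_{j_2}+t_{z_2}}.$$

Let $R=\lceil bW^2\rceil$ and $r=3R$, where the constant $b\ge8$ is fixed at the end. Until then, $C$ does not depend on $b$. Let $\theta_j$ equal $\tilde\theta_j$ for $\|z\|_\infty\le R$ and zero elsewhere.

*Part (a).* By (12), the function $\theta=\sum_jc_{j_1}c_{j_2}\theta_j$ equals $\Phi(t_{z_1})\Phi(t_{z_2})$ for $\|z\|_\infty\le R$. By (11), $\|\theta-\delta_0\|_1\le1.1^2-1<\frac12$. Consequently,
$$\tfrac12\|h\|_1\le\sum_x\Big|\sum_z\theta(z)h(x+z)\Big|\le16\beta^4\sum_j\sum_x\Big|\sum_z\theta_j(z)h(x+z)\Big|.$$
This is (a) with $\kappa^{-1}=2^{14}\beta^4(2M+1)^2|\square|\le b^2e^{CW}$.

*Part (b).* Translate so that $x=0$. The part of the gate outside $\square$ only increases $m$, so $0\le\psi_0\le\tilde\theta_j$. For $\|z\|_\infty>R$, the error is therefore at most $\tilde\theta_j(z)\le e^{CW-\|z\|_\infty/W}$.

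For $\|z\|_\infty\le R$, the error is at most the contribution to $m(z)$ from outside $\square$, divided by the contribution from the origin. This ratio is at most
$$\frac{\sum_{\|x'\|_\infty>2R}e^{-\|x'\|_2^2/2\sigma^2}}{g_j(0)\,e^{-R^2/\sigma^2}}\le\frac{C\sigma^2e^{-3R^2/2\sigma^2}}{g_j(0)\,e^{-R^2/\sigma^2}}\le e^{CW-b^2W/16}.$$

These two bounds define $\rho$, and they give $\|\rho\|_1\le e^{CW}\big(e^{-bW/2}+b^2e^{-b^2W/16}\big)$. Since $W\ge1$, a large enough absolute constant $b$ makes this at most $\kappa/4$. ∎
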